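\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Anti-Collapse from First Principles: How the Optimizer Sets the Forgetting Law of a Gated Recurrent Network}
\author{Claude}
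\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How slowly a gated recurrent network forgets depends on the tail of its distribution of time scales.
Current theory obtains a power-law tail from a postulated stochastic process with heavy-tailed forcing.
We derive the tail from the training algorithm itself, at fixed learning rate and any finite width, for nonlinear gated networks with weak recurrent coupling and unlimited context.
The key fact is that the mean and the variance of the gradient of a gate bias are both $O(1/\tau)$, where $\tau$ is the time scale of the neuron, and that the variance is of exactly this order.
As a result, stochastic gradient descent with label noise cannot collapse the spectrum.
In the long run, each time scale either has a tail bounded below by a power law or escapes to infinity, even when all data and all updates are bounded.
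For independent features we compute the exact exponent, under an explicit condition, from the learning rate, the batch size and the task.
Heavy tails are therefore unnecessary, and label noise of infinite variance destroys the stationary spectrum at every learning rate.
Finally, for input-driven gates, sign descent with a decoupled logarithmic penalty produces logarithmic forgetting as a stable phase.
Its exponent depends only on two hyperparameters.
\end{abstract}

\tableofcontents

\section{Introduction}

Each neuron of a gated recurrent neural network (RNN) retains information over a time scale $\tau$ that changes during training.
Averaging the retention profiles $e^{-\ell/\tau}$ gives an envelope $f(\ell)$.
In the learnability theory of \citet{livi-window}, the decay of this envelope determines how many samples are needed to detect a dependence at lag $\ell$.
A spectrum of time scales is called \emph{collapsed} when its tail is lighter than every power, and \emph{anti-collapsed} when it has a power-law tail.
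Which of the two does training produce, and what fixes the exponent?

\citet{livi-anti} addresses this question with a coarse-grained model.
The log-decay rate of a neuron is assumed to follow a jump diffusion with state-independent noise and a restoring drift that saturates at long time scales.
Heavy-tailed jumps are proposed as the main source of anti-collapse.
The coefficients of this model are effective quantities, and neither they nor the form of the process are derived from a training rule.
The same work asks whether training can sustain a \emph{log-regular} spectrum, whose envelope decays as a power of $\log\ell$, and whether anti-collapse can be enforced by design.
The subsequent control theory of \citet{livi-bianchi} takes the model as given and leaves guarantees of entry into the anti-collapsed regime to future work.

Here we analyze the discrete training recursion directly, using the exact backpropagated gradient.
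The mechanism we find is simple.
A slow neuron averages about $\tau$ inputs, so the sensitivity of the output to its gate bias has size $\tau^{-1/2}$.
The correlation of this sensitivity with the error is only $O(\tau^{-1})$.
The drift and the variance of a gate update therefore vanish together as the gate closes.
Their ratio stays bounded, and this ratio determines the spectral exponent.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Stochastic gradient descent (SGD) excludes collapse.}
For the DiagGate architecture of \citep{livi-anti} with weak dense recurrence, every long-run spectrum either has a tail bounded below by a power law or is concentrated at $\tau=\infty$ (Theorem~\ref{thm:sgd}).
All gate biases are trained together. The other weights may follow any learning rule within a compact admissible set.

\item \emph{The exact spectral exponent.}
For independent features and an explicit condition on the loss, we prove that the stationary tail is regularly varying and compute its index at any width (Theorem~\ref{thm:exact}).
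Every positive exponent occurs with bounded data and a task that has no memory.

\item \emph{Infinite-variance noise destroys the phase.}
With such label noise, all time scales escape to infinity at every learning rate (Theorem~\ref{thm:heavy}).

\item \emph{A stable log-regular phase.}
For input-driven gates, sign descent with step $\eta$ and a logarithmic penalty of strength $\lambda\in(\eta/2,1]$ gives $f(\ell)\sim C(\log\ell)^{1-2\lambda/\eta}$, for every admissible task and every width (Theorem~\ref{thm:sign} and Corollary~\ref{cor:envelope}).
\end{itemize}

\paragraph{Paper structure.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:framework} fixes the setting.
Section~\ref{sec:phases} states the results on spectra, and Section~\ref{sec:envelopes} converts them into envelope laws.
Section~\ref{sec:discussion} discusses their scope.
The proofs are in Appendices~\ref{app:gradient}--\ref{app:sign}.

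\section{Related Work}
\label{sec:related}

The closest work is \citep{livi-anti}, from which we take the architecture, the definition of the time scales, the taxonomy of regimes and the passage from spectra to envelopes.
That paper also notes that pure diffusion with a saturating drift gives a power law within its model, and it suggests looking for log-regular spectra in models with a critically tuned drift.
Our results leave its conclusions about that model intact. They determine which drift and noise a training algorithm actually generates.

Gates have been related to time scales through time warping \citep{tallec} and through Jacobian spectra of random networks \citep{can}.
\citet{mahto} report a heavy-tailed distribution of time scales in trained language models and relate it to power-law dependencies in the data.
\citet{ohno} study the slowdown of gradient training caused by gate saturation.
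\citet{zucchet} compute second moments of parameter sensitivities for linear diagonal units.
Our Proposition~\ref{prop:gradient} is an estimate of the same kind for coupled nonlinear units, together with a cancellation in the mean.

State-dependent gradient noise is known to produce heavy-tailed parameters \citep{gurbuzbalaban,hodgkinson} and to attract SGD to sets where the noise vanishes \citep{chen}.
Our escape phase is related to the second effect.
In our stationary SGD phase, the trained bias has exponential tails and the power law appears in the time scale.

Mathematically, the square root of a time scale behaves like a process with asymptotically zero drift, as studied by \citet{lamperti}.
For one-dimensional Markov chains of this type, power-law bounds on the stationary law are due to \citet{menshikov} and exact asymptotics to \citet{denisov}.
\citet{georgiou} treat recurrence in the presence of a finite internal state.
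Our test functions come from this literature.
We give separate proofs because a single gate is not Markov, and its environment contains other gates that can be equally slow.

\section{Conceptual framework}
\label{sec:framework}

\subsection{Network and training}

The network has $H$ neurons and evolves in sequence time $t\in\mathbb Z$ according to
\begin{equation}
\label{eq:network}
\begin{aligned}
s_t&=\sigma(b+W_sx_t+U_sh_{t-1}), &
\phi_t&=\tanh(W_hx_t+U_hh_{t-1}+b_h),\\
h_t&=(1-s_t)\odot h_{t-1}+s_t\odot\phi_t, &
\hat y_t&=w^\top h_t ,
\end{aligned}
\end{equation}
where $\sigma$ is the logistic function.
We write $\theta=(b,\omega)$, where $b\in(-\infty,b_{\max}]^H$ contains the gate biases and $\omega$ contains all other weights.

A training example consists of an input history $(x_t)_{t\le0}$ and a label $y=y^\ast+\varepsilon$.
The prediction $\hat y=\hat y_0$ uses the stationary solution of \eqref{eq:network}.
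With $r=\hat y-y$ and $V_q=\partial\hat y/\partial b_q$, the gradient of the loss $r^2/2$ on a fresh batch of $B$ independent examples is
\[
g_q=\frac1B\sum_{i=1}^B r^{(i)}V_q^{(i)} .
\]
Training starts from a fixed $\theta_0$. At step $n$, all gate biases are updated by one of the rules
\begin{align}
b_{n+1,q}&=\min\bigl\{b_{\max},\;b_{n,q}-\eta\clip(g_{n,q})\bigr\},
\label{eq:sgd}\\
b_{n+1,q}&=\min\Bigl\{b_{\max},\;b_{n,q}-\eta\sign(g_{n,q})-\eta\lambda\frac{b_{n,q}}{1+b_{n,q}^2}\Bigr\},
\qquad 0\le\lambda\le1 .
\label{eq:sign}
\end{align}
Here $\eta>0$, $\clip$ is the projection onto $[-1,1]$, and $\sign(0)=1$.
Rule \eqref{eq:sgd} is clipped SGD.
Rule \eqref{eq:sign} is sign descent \citep{bernstein}, that is, Adam without averaging or stabilizer, with the decoupled penalty $\frac\lambda2\log(1+b_q^2)$.

\subsection{Foundational assumptions}

For a bounded function $F$ of the inputs, let $\osc_j(F)$ be the largest change in $F$ caused by changing $x_{-j}$ alone.

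\begin{assumption}[Weights]
\label{ass:weights}
At every step, $(W_s,W_h,b_h,w)$ lies in a fixed compact set $\mathcal K$ on which, for each $q$, $w_q\ne0$ and $(W_hx_0)_q$ is not almost surely constant.
The entries of $U_s$ and $U_h$ are at most $\delta$ in absolute value, where $\delta\le\delta_0$ and $\delta_0$ is given by Proposition~\ref{prop:gradient}.
Apart from this, $\omega_n$ may depend in any way on the training history before batch $n$.
\end{assumption}

\begin{assumption}[Task]
\label{ass:task}
The inputs are i.i.d.\ and bounded.
The target $y^\ast$ is a bounded function of $(x_t)_{t\le0}$, and $\osc_j(y^\ast)$ is bounded by a nonincreasing summable sequence.
The noise $\varepsilon$ is independent of the inputs, symmetric and integrable.
It satisfies $\Pp(\varepsilon>m_\ast+1)>0$, where $m_\ast$ is a uniform bound on $|\hat y-y^\ast|$.
\end{assumption}

Both assumptions hold throughout.
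The first allows frozen weights as well as projected SGD or projected Adam for $\omega$.
The second covers delayed regression with bounded inputs, and it allows Gaussian, bounded and heavy-tailed noise.
We use $c$ and $C$ for positive constants whose values may change from line to line, and $\sim$ for asymptotic equivalence.

\subsection{Late-training spectra}

Following the gate-product definition in \citep{livi-anti}, the time scale of neuron $q$ is
\[
\tau_q(\theta)=-1/\E\log(1-s_{0,q}).
\]
Since inputs, states and weights are bounded, $c\,e^{-b_q}\le\tau_q\le C\,e^{-b_q}$.

We do not assume that training becomes stationary.
A \emph{limit spectrum} is a family $(p_q)_{q\le H}$ of probability measures on $[0,\infty]$ obtained as the weak limit, along a subsequence, of
\[
\frac1N\sum_{n<N}\operatorname{Law}\bigl(\tau_q(\theta_n)\bigr).
\]
Limit spectra exist by compactness.
The associated survival functions and unweighted envelope are
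\begin{equation}
\label{eq:envelope}
S_q(T)=p_q\bigl((T,\infty]\bigr),
\qquad
f(\ell)=\frac1H\sum_{q=1}^H\int e^{-\ell/\tau}\,p_q(d\tau).
\end{equation}
The average over training time and runs replaces the large-width average of \citep{livi-anti}.
We say that neuron $q$ \emph{escapes} if $p_q(\{\infty\})=1$.

\section{Gradient statistics and phase structure}
\label{sec:phases}

\subsection{The gradient of a slow gate}

\begin{proposition}[Mean and fluctuations of the gate gradient]
\label{prop:gradient}
There is $\delta_0>0$, depending only on $H$, $\mathcal K$, $b_{\max}$ and the input law, such that for $\delta\le\delta_0$ the network has a unique stationary solution and, uniformly over admissible $\theta$,
\begin{equation}
\label{eq:gradient}
\bigl|\E[rV_q]\bigr|\le\frac{C}{\tau_q},
\qquad
\E V_q^2\ge\frac{c}{\tau_q},
\qquad
\E V_q^4\le\frac{C}{\tau_q^2}.
\end{equation}
\end{proposition}

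The Cauchy--Schwarz inequality would give only $\tau_q^{-1/2}$ in the first bound.
The improvement holds however slow the other neurons are, which is what allows us to train all gates at once.
The proof is in Appendix~\ref{app:gradient}.

When $\E\varepsilon^2<\infty$, define the \emph{local spectral exponent}
\begin{equation}
\label{eq:local}
\beta_q(\theta)=-\frac{2B}{\eta}\,\frac{\E[rV_q]}{\E[r^2V_q^2]}-1 .
\end{equation}
The denominator is at least $\E\varepsilon^2\,\E V_q^2$, so $\beta_q(\theta)$ is bounded.
Set
\[
\beta_q^-=\liminf_{b_q\to-\infty}\ \inf\beta_q(\theta),
\qquad
\beta_q^+=\limsup_{b_q\to-\infty}\ \sup\beta_q(\theta),
\]
where the infimum and supremum are over all other admissible parameters.
Both numbers are finite, and $1+\beta_q^\pm$ is proportional to $B/\eta$.

\subsection{SGD excludes collapse}

\begin{theorem}[Power law or escape]
\label{thm:sgd}
Suppose that $\E\varepsilon^2<\infty$ and that the gate biases follow \eqref{eq:sgd}.
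For every limit spectrum and every neuron $q$:
\begin{enumerate}[label=(\roman*)]
\item Either the neuron escapes, or for every $\beta>\beta_q^+$ we have $p_q\bigl((T,\infty)\bigr)\ge c\,T^{-\beta}$ for all large $T$.
\item If $\beta_q^->0$, then $p_q(\{\infty\})=0$ and $S_q(T)\le C\,T^{-\beta}$ for every $0<\beta<\beta_q^-$.
\item If $\beta_q^+<0$, the neuron escapes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sgd}.
No limit spectrum is log-normal or has any other tail lighter than all powers.
Case (iii) always occurs when $\eta/B$ is large enough.
Case (ii) occurs for small $\eta/B$ if opening a nearly closed gate lowers the loss, in the sense that $\E[rV_q]\le-c/\tau_q$ for large $\tau_q$.
Remark~\ref{rem:dense} verifies this for a class of dense networks with moving weights.

\begin{remark}[Comparison with the coarse-grained model]
Under SGD, the drift and the variance of $\log\tau_q$ are both $O(1/\tau_q)$ per step, so the drift has no positive plateau in training time.
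They become of order one on a clock slowed by the factor $\tau_q$.
Jumps of any fixed size have probability $o(1/\tau_q)$ per step and disappear on that clock.
The first term in \eqref{eq:local} is thus the analogue of the diffusion-only exponent in \citep{livi-anti}.
The term $-1$ accounts for the extra training time spent at long time scales.
\end{remark}

\subsection{The exact spectral exponent}

Consider now fixed weights $\omega$ with $W_s=U_s=U_h=0$, and suppose that the features $\phi_{0,1},\dots,\phi_{0,H}$ are independent.
This holds, for example, when neurons read separate independent input channels.
The gates remain coupled through the common residual, and the target may mix the channels nonlinearly.
Put
\[
C_q=\operatorname{Var}(\phi_{0,q}),
\qquad
K_q=\sum_{j\ge0}\operatorname{Cov}(y^\ast,\phi_{-j,q}),
\qquad
\Gamma_q=\frac{2B}{\eta}\Bigl(\frac{4K_q}{w_qC_q}-1\Bigr).
\]
The \emph{reduced network} for $q$ is obtained by replacing $h_{t,q}$ with its mean.
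Let $L_q(b_{-q})$ be its mean squared error $\E r^2$, as a function of the other biases.

\begin{theorem}[Exact exponent]
\label{thm:exact}
In this setting, suppose that $\E\varepsilon^2<\infty$ and that the gate biases follow \eqref{eq:sgd}.
\begin{enumerate}[label=(\roman*)]
\item The numbers $\beta_q^-$ and $\beta_q^+$ are the infimum and the supremum of $\Gamma_q/L_q-1$.
\item If $\beta_p^->0$ for all $p$, then SGD has a unique stationary law, and this law gives the only limit spectrum. The same holds for each reduced network.
\item If, in addition, $\beta_q^+<\beta_q^-+\beta_p^-$ for all $p\ne q$, then $S_q$ is regularly varying with index $-\beta_q$, where
\begin{equation}
\label{eq:exact}
\beta_q=\frac{2B}{\eta\,\bar L_q}\Bigl(\frac{4K_q}{w_qC_q}-1\Bigr)-1
\end{equation}
and $\bar L_q$ is the mean of $L_q$ under the stationary law of the reduced network.
\end{enumerate}
\end{theorem}

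The proof is in Appendix~\ref{app:exact}.
The condition in (iii) ensures that a very slow neuron is typically the only one.
If all $\Gamma_p$ are positive, it holds at any width once the noise variance, and then $B/\eta$, are large enough.
For $H=1$ it is empty, and there is a sharp transition at the learning rate where \eqref{eq:exact} vanishes.
Below that rate the spectrum is stationary and regularly varying, and above it the neuron escapes.

For example, take $H=1$, $w=1$, a centered feature, bounded noise and the memoryless target $y^\ast=\phi_{0,1}$. Then
\[
\beta=\frac{6B}{\eta\,(C_1+\E\varepsilon^2)}-1 .
\]
Varying $\eta$ produces every exponent in $(0,\infty)$.
Both concentrated ($\beta>1$) and broad ($\beta<1$) anti-collapse therefore arise without heavy tails and without long-range structure in the task.

\subsection{Infinite-variance noise}

\begin{theorem}[Heavy-tailed label noise closes every gate]
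\label{thm:heavy}
Suppose that $\E\varepsilon^2=\infty$ and that the gate biases of the general network \eqref{eq:network} follow \eqref{eq:sgd}.
Then, for every $\eta>0$ and $B\ge1$, every neuron escapes in every limit spectrum. Moreover,
\[
\frac1N\sum_{n<N}\E\operatorname{Var}(\hat y\mid\theta_n)\longrightarrow0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgd}.
The theorem covers symmetric $\alpha$-stable noise with $1<\alpha<2$, however small its amplitude.
Its last assertion shows that escape is a failure of learning: the output stops depending on the input.

\subsection{The log-regular regime}

Sign descent discards the magnitude of the gradient.
The noise in a gate update then stays of order one while its drift vanishes, so the penalty alone determines the tail.
We prove this for $U_s=U_h=0$, with $W_s$ arbitrary and with moving weights.
These are networks with input-driven gates, of the type used in minimal gated recurrent units \citep{feng}.

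\begin{theorem}[Sign descent]
\label{thm:sign}
Suppose that $U_s=U_h=0$, that $\varepsilon$ has a bounded density, and that the gate biases follow \eqref{eq:sign}.
Put $\vartheta=2\lambda/\eta-1$.
For every neuron $q$:
\begin{enumerate}[label=(\roman*)]
\item If $\vartheta>0$, every limit spectrum satisfies $S_q(T)\sim A_q(\log T)^{-\vartheta}$ for some $A_q\in(0,\infty)$.
\item If $\vartheta<0$, the neuron escapes in every limit spectrum.
\item If $\lambda=0$, then $\log\tau_q(\theta_n)/(\eta\sqrt n)$ converges in law to $|Z|$, where $Z$ is standard normal.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sign}.
The tail in (i) is the integrated form of the log-regular ansatz $\tau^{-1}(\log\tau)^{-1-\vartheta}$ of \citep{livi-anti}, which the stochastic model of that paper does not attain.
Here it occurs on an open set of hyperparameters.
Its exponent is independent of the task, the width, the batch size and the noise law, including whether the noise has finite variance.

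\section{Envelope decay laws}
\label{sec:envelopes}

By Fubini's theorem, \eqref{eq:envelope} can be written as
\[
f(\ell)=\frac1H\sum_q\int_0^\infty e^{-u}S_q(\ell/u)\,du .
\]
Power-law bounds on $S_q$ therefore pass to $f$.
If $S_q$ is regularly varying with index $-\beta\le0$, Karamata's theorem for Laplace transforms \citep{bingham} shows that the integral is asymptotic to $\Gamma(1+\beta)S_q(\ell)$.
This gives the following corollary, summarized in Table~\ref{tab:phases}.

\begin{corollary}[Forgetting laws]
\label{cor:envelope}
Under the conditions of Theorem~\ref{thm:sgd}, the envelope never decays faster than every power of $\ell$.
If all $\beta_q^->0$, then
\[
\ell^{-\min_q\beta_q^+-o(1)}\le f(\ell)\le\ell^{-\min_q\beta_q^-+o(1)} .
\]
If Theorem~\ref{thm:exact}(iii) applies to every neuron, $f$ is regularly varying with index $-\min_q\beta_q$.
Under the conditions of Theorem~\ref{thm:sign}(i), $f(\ell)\sim C(\log\ell)^{-\vartheta}$.
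\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Gate optimizer} & \textbf{Label noise} & \textbf{Condition} & \textbf{Regime}\\
\midrule
SGD & finite variance & all $\beta_q^->0$ & power-law envelope\\
SGD & finite variance & $\beta_q^+<0$ & neuron $q$ escapes\\
SGD & infinite variance & none & all neurons escape\\
Sign descent & bounded density & $\lambda>\eta/2$ & envelope $(\log\ell)^{1-2\lambda/\eta}$\\
Sign descent & bounded density & $\lambda<\eta/2$ & all neurons escape\\
\bottomrule
\end{tabular}
\caption{Long-run regimes. The last two rows concern networks with input-driven gates.}
\label{tab:phases}
\end{table}

\section{Discussion}
\label{sec:discussion}

For the networks studied here, the optimizer determines the class of the forgetting law.
Under SGD, drift and variance fade together as a gate closes, and the result is a power law whose exponent is set by $B/\eta$ and the task.
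Under sign descent only the drift fades, and a logarithmic penalty sets the tail.
Heavy-tailed forcing is needed in neither case.

The results are asymptotic in training time and in $\tau$.
At small $\eta/B$ the SGD exponent is large, and the tail amplitudes, which we do not estimate, may be very small.
A finite experiment can then look collapsed.
We assume unlimited context, weak recurrence, readout weights bounded away from zero and coordinatewise clipping.
Momentum and ordinary weight decay on the gate biases are not covered.
In particular, we do not claim to explain the exponents measured with AdamW in \citep{livi-anti}.

\paragraph{Future directions.}
\emph{Strong recurrence.}
Near the edge of stability, slow modes can be collective, and Proposition~\ref{prop:gradient} would have to be stated for modes in place of neurons.

\emph{Collective excursions.}
When the condition in Theorem~\ref{thm:exact}(iii) fails, several gates may close together, because each closure can raise the loss and hence the noise acting on the others.
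Theorem~\ref{thm:sgd} still bounds the exponent, but its value is open.

\emph{Finite context.}
The sequence length should cut off the power law. The shape of this cutoff and the training time needed to reach it remain to be determined.

\appendix

\section{Gradient statistics of a slow gate}
\label{app:gradient}

This appendix proves Proposition~\ref{prop:gradient}.
Write $z_p=e^{b_p}$, so that $c\,z_p\le s_{t,p}\le\min(Cz_p,1-c)$, and abbreviate $z=z_q$.
All constants are uniform in $\theta$ and in small $\delta$.

\subsection{Oscillation calculus}

Let $F=F_0$ be a bounded function of the two-sided input sequence, and let $F_t$ denote its time shift.
The norm
\[
\|F\|_\ast=\sup|F|+\sum_{j\in\mathbb Z}\osc_j(F)
\]
is complete, shift invariant and submultiplicative.
Revealing the inputs one at a time writes $F-\E F$ as a sum of martingale differences bounded by $\osc_j(F)$.
Orthogonality and Burkholder's inequality give
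\begin{equation}
\label{eq:cov}
|\operatorname{Cov}(F,F')|\le\sum_j\osc_j(F)\osc_j(F'),
\qquad
\|F-\E F\|_4^2\le C\sum_j\osc_j(F)^2 .
\end{equation}
Similarly, if $F$ depends only on $(x_t)_{t\le0}$ and $F^{[k]}=\E[F\mid x_0,\dots,x_{1-k}]$, then
\begin{equation}
\label{eq:truncation}
\|F-F^{[k]}\|_2^2\le\sum_{j\ge k}\osc_j(F)^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:gradient}}

\paragraph{Oscillations of the state.}
The one-step map preserves $[-1,1]^H$.
Its Jacobian has entries $(1-s_{t,p})\one_{p=p'}+s_{t,p}A_{t,pp'}$, where
\[
A_{t,pp'}=(1-\phi_{t,p}^2)(U_h)_{pp'}+(1-s_{t,p})(\phi_{t,p}-h_{t-1,p})(U_s)_{pp'},
\qquad |A_{t,pp'}|\le3\delta .
\]
For $3H\delta<1$, the map is a strict contraction in the maximum norm, locally uniformly in $b$.
Hence the stationary solution exists, is unique and is differentiable in $b$, and its oscillations are summable.
Write $h_p=h_{0,p}$. The mean value theorem gives, for $j\ge0$,
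\begin{equation}
\label{eq:recursion}
\osc_j(h_p)\le(1-cz_p)\osc_{j-1}(h_p)+Cz_p\Bigl(\one_{j=0}+\delta\sum_{p'}\osc_{j-1}(h_{p'})\Bigr),
\end{equation}
with $\osc_{-1}=0$.
Sum over $j$, divide by $z_p$, and sum over $p$. For small $\delta$ this yields $\sum_p\|h_p\|_\ast\le C$.
Iterating \eqref{eq:recursion} and applying \eqref{eq:cov} then gives
\begin{equation}
\label{eq:state}
\sup_j\osc_j(h_p)\le Cz_p,
\qquad
\|h_p-\E h_p\|_4\le C\sqrt{z_p}.
\end{equation}
The chain rule also gives $\|s_{0,p}\|_\ast\le Cz_p$ and $\|A_{0,pp'}\|_\ast\le C\delta$.

\paragraph{Averaging operators.}
Define
\[
G_pF=\sum_{k\ge0}T_kF_{-k},
\qquad
T_k=s_{-k,p}\prod_{-k<i\le0}(1-s_{i,p}).
\]
Then $(G_pF)_t=(1-s_{t,p})(G_pF)_{t-1}+s_{t,p}F_t$ and $G_p1=1$.
The adjoint with respect to $\E[FF']$ is $G_p^\ast F=\sum_k(T_kF)_k$, where the outer subscript is the time shift.
The product rule gives
\[
\|T_k\|_\ast\le Cz_p(1+kz_p)(1-cz_p)^k ,
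\]
and the sum of these bounds is at most $C$, whatever the value of $z_p$.
Thus $G_p$ and $G_p^\ast$ are uniformly bounded in $\|\cdot\|_\ast$, in $L^2$ and in $L^4$.

\paragraph{Sensitivity equation.}
Let $v_t=\partial h_t/\partial b_q$ and $I_t=h_{t,q}-h_{t-1,q}$. Differentiating \eqref{eq:network} gives
\[
v_{t,p}=(1-s_{t,p})v_{t-1,p}+s_{t,p}\sum_{p'}A_{t,pp'}v_{t-1,p'}+\one_{p=q}(1-s_{t,q})I_t .
\]
The function $v^\circ=h_q-G_qh_q$ satisfies
\begin{equation}
\label{eq:vzero}
v_t^\circ=(1-s_{t,q})(v_{t-1}^\circ+I_t).
\end{equation}
Therefore $v=v^\circ\mathbf e_q+\mathcal Av$, where $\mathbf e_q$ is a coordinate vector and $(\mathcal Av)_p=G_p\bigl(\sum_{p'}A_{0,pp'}v_{-1,p'}\bigr)$.
The operators $\mathcal A$ and $\mathcal A^\ast$ have norm at most $C\delta$ in all three norms.
For small $\delta$, it follows that
\begin{equation}
\label{eq:neumann}
V_q=w^\top(1-\mathcal A)^{-1}(v^\circ\mathbf e_q),
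\qquad
\|V_q-w_qv^\circ\|_k\le C\delta\|v^\circ\|_k\quad(k=2,4).
\end{equation}
Since $v^\circ=(1-G_q)(h_q-\E h_q)$, the fourth-moment bound follows from \eqref{eq:state}.

\paragraph{Cancellation in the mean.}
Given $F$, let $\Psi$ be the $q$th coordinate of $(1-\mathcal A^\ast)^{-1}(Fw)$. Then
\[
\E[FV_q]=\E[\Psi v^\circ]=\E\bigl[(\Psi-G_q^\ast\Psi)\,h_q\bigr].
\]
The first factor on the right has mean zero, because $G_q1=1$, and its norm is at most $C\|F\|_\ast$.
The expectation is therefore a covariance, and \eqref{eq:cov} and \eqref{eq:state} give
\begin{equation}
\label{eq:mean}
|\E[FV_q]|\le Cz\|F\|_\ast .
\end{equation}
Taking $F=\hat y-y^\ast$ proves the first bound in \eqref{eq:gradient}, since the label noise is centered and independent.

\paragraph{Lower bound on the second moment.}
By compactness and Assumption~\ref{ass:weights}, the conditional variance of $\phi_{t,q}$ given the earlier inputs is at least $c$.
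Hence $\|I_t\|_2\ge cz$.

Let $\bar I_t$ be the conditional mean of $I_t$ given the earlier inputs.
It is centered, by stationarity.
As a function of $h_{t-1}$, it has derivative $O(z)$ in coordinate $q$ and $O(\delta z)$ in the others.
Each oscillation of $\sum_{t=1}^k\bar I_t$ is therefore at most $Cz(kz+\delta)$, and these oscillations sum to at most $Ckz$.
By \eqref{eq:cov},
\[
\Bigl\|\sum_{t=1}^k\bar I_t\Bigr\|_2^2\le Ckz^2(kz+\delta).
\]
The variables $I_t-\bar I_t$ are orthogonal. Using the last bound both for one term and for $k$ terms gives
\[
\|h_{k,q}-h_{0,q}\|_2\ge z\sqrt k\,\bigl(c-C\sqrt{kz+\delta}\bigr).
\]
On the other hand, \eqref{eq:vzero} gives $I_t=v_t^\circ-v_{t-1}^\circ+s_{t,q}v_t^\circ/(1-s_{t,q})$, so
\[
\|h_{k,q}-h_{0,q}\|_2\le(2+Ckz)\|v^\circ\|_2 .
\]
Fix a small $c_1>0$ and take $\delta\le c_1$.
If $z\le c_1$, the choice $k=\lfloor c_1/z\rfloor$ yields $\|v^\circ\|_2\ge c\sqrt z$.
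If $z>c_1$, the same conclusion follows from the last display with $k=1$ and $\|I_1\|_2\ge cz$.
Finally, \eqref{eq:neumann} and $|w_q|\ge c$ transfer the bound to $V_q$. \qed

\paragraph{Two consequences.}
The Paley--Zygmund inequality gives the first of the bounds
\begin{equation}
\label{eq:reach}
\Pp\bigl(|V_q|\ge c\sqrt z\bigr)\ge c,
\qquad
\Pp\bigl(g_q\ge c\sqrt z\bigr)\ge c .
\end{equation}
For the second, require each $\varepsilon^{(i)}$ to exceed $m_\ast+1$ in magnitude and to have sign opposite to $V_q^{(i)}$.
Given the inputs, this has probability at least $c$, and it implies $r^{(i)}V_q^{(i)}\ge|V_q^{(i)}|$ for all $i$.

\begin{remark}[Dense networks with $\beta_q^->0$]
\label{rem:dense}
Let $y^\ast=\Lambda\psi(x_0)$, with $\psi$ bounded and centered.
Suppose that $w_q\E[\psi(x_0)\tanh(W_hx_0+b_h)_q]\ge c_0>0$ on $\mathcal K$ and that the entries of $W_s$ are also at most $\delta$ in absolute value.
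The proof of \eqref{eq:mean} gives $\E[\psi V_q]=w_q\E[\psi v^\circ]+O(\delta z)$.
Equation \eqref{eq:vzero} gives $\E[\psi v^\circ]=\E[\psi I_0]+O(z^{3/2})$, and $w_q\E[\psi I_0]\ge z(c_0-C\delta-Cz)$.
For small $\delta$ and $z$, we obtain $\E[rV_q]\le(C-\Lambda c_0/2)z$, with $C$ independent of $\Lambda$.
Thus $\beta_q^->0$ when $\Lambda$, and then $B/\eta$, are large.
\end{remark}

\section{Tail balance for processes with vanishing steps}
\label{app:tails}

Let $X_n\ge x_\ast$ be an adapted process with a fixed initial value and increments $|\Delta_n|\le J$.
Write $\E_n$ for conditional expectation at time $n$, and put $a_n=\E_n\Delta_n$ and $d_n=\E_n\Delta_n^2$.
Assume that
\begin{equation}
\label{eq:up}
\text{for each $R$ there is $c_R>0$ such that $\Pp_n(\Delta_n\ge c_R)\ge c_R$ whenever $X_n\le R$.}
\end{equation}
For a bounded sequence $Y_n$, let $\avg{Y_n}$ be the limit of $N^{-1}\sum_{n<N}\E Y_n$ along a fixed free ultrafilter.
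In the applications, the ultrafilter contains the subsequence that defines the limit spectrum.
Let $\rho$ be the corresponding limit law of $X_n$ on $[x_\ast,\infty]$.
Telescoping gives, for every bounded $\varphi$,
\begin{equation}
\label{eq:balance}
\avg{\E_n\varphi(X_{n+1})-\varphi(X_n)}=0 .
\end{equation}
Asymptotic hypotheses below refer to $X_n\to\infty$ and are uniform in $n$ and in the history.

\begin{lemma}[Tail bounds]
\label{lem:bounds}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $\gamma,\nu>0$. Suppose that, for large $X_n$,
\[
|a_n|\le Cd_n,\qquad d_n\le Ce^{-\nu X_n},\qquad \E_ne^{\gamma\Delta_n}\ge1+cd_n .
\]
Then either $\rho(\{\infty\})=1$, or $\rho([y-J,y+J+1])\ge ce^{-(\gamma-\nu)y}$ for all large $y$.
If $\gamma\le\nu$, the first alternative holds.
\item Let $\gamma>1$. If $\E_ne^{\gamma\Delta_n}\le1-ce^{-X_n}$ for large $X_n$, then $\int e^{(\gamma-1)x}\rho(dx)<\infty$. In particular, $\rho(\{\infty\})=0$.
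\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the hypotheses hold for $X_n\ge R\ge0$.
Choose a smooth nondecreasing $\Theta$ that equals $e^{\gamma x}$ for $x\le0$ and is constant for $x\ge1$.
For $y>R+2J$, apply \eqref{eq:balance} to
\[
\varphi(x)=\max\{e^{\gamma R},\,e^{\gamma y}\Theta(x-y)\}.
\]
Its conditional increment is nonnegative for $X_n<R$, at least $cd_n$ on $[R,y-J]$, and zero beyond $y+J+1$.
In the remaining window, Taylor's formula bounds it below by $-Ce^{\gamma y}d_n$. Hence
\[
\avg{d_n\one_{R\le X_n\le y-J}}\le Ce^{(\gamma-\nu)y}\rho([y-J,y+J+1]).
\]
If $\rho(\{\infty\})<1$, then $\avg{\one_{X_n<R'}}>0$ for some $R'>R$.
By \eqref{eq:up}, from below $R'$ the process enters $[R',R'+J]$ within a bounded number of steps with probability bounded below.
On that interval $d_n\ge c$.
The left side is therefore bounded away from zero for large $y$, which proves the estimate.
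For $\gamma\le\nu$, the estimate contradicts the finiteness of $\rho$.

(b) Since the increments are bounded, $\E_ne^{\gamma X_{n+1}}\le e^{\gamma X_n}-ce^{(\gamma-1)X_n}+C$ everywhere.
Summing over $n$ bounds the time averages of $\E e^{(\gamma-1)X_n}$.
\end{proof}

\begin{lemma}[Exact tail]
\label{lem:exact}
Suppose that
\begin{equation}
\label{eq:coefficients}
a_n=-e^{-X_n}(\kappa+o(1)),
\qquad
d_n=e^{-X_n}(D_n+o(1)),
\qquad
\E_n|\Delta_n|^3=e^{-X_n}o(1),
\end{equation}
where $D_n$ is adapted and $0<D_-\le D_n\le D_+<2\kappa$.
Put $M=2+4\kappa/D_-$, $\chi(x)=1/\cosh(Mx)$ and $\mathcal N(y)=\int\chi(x-y)\rho(dx)$.
Suppose that, for some $\bar D\in[D_-,D_+]$ and every $\psi\in C_c^\infty(\mathbb R)$,
\begin{equation}
\label{eq:averaging}
\avg{\psi(X_n-y)(D_n-\bar D)}=o(\mathcal N(y)),\qquad y\to\infty .
\end{equation}
Then $\rho(\{\infty\})=0$ and, with $\beta=2\kappa/\bar D-1$,
\[
\frac{\rho((y+x,\infty))}{\rho((y,\infty))}\longrightarrow e^{-\beta x}\qquad\text{for every }x\in\mathbb R .
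\]
If $D_n\equiv\bar D$ and each $o(1)$ in \eqref{eq:coefficients} is $O(e^{-cX_n})$, then $\rho((y,\infty))\sim Ae^{-\beta y}$ for some $A\in(0,\infty)$.
\end{lemma}

\begin{proof}
\emph{Rough bounds.}
Fix $1<\gamma_1<2\kappa/D_+$ and $2\kappa/D_-<\gamma_2<M/2$, and put $u(y)=\avg{d_n\chi(X_n-y)}$.
By Taylor's formula,
\[
\E_ne^{\gamma\Delta_n}=1+e^{-X_n}\bigl(-\gamma\kappa+\gamma^2D_n/2+o(1)\bigr).
\]
Lemma~\ref{lem:bounds}(b) with $\gamma_1$ gives $\rho(\{\infty\})=0$.
Part (a) with $\gamma_2$ and $\nu=1$ then gives $u(y)\ge ce^{-\gamma_2y}$.

Let $\psi$ be $\chi$ or an element of $C_c^\infty$. Applying \eqref{eq:balance} to a primitive of $\psi(\cdot-y)$ gives
\begin{equation}
\label{eq:flux}
\avg{a_n\psi(X_n-y)+\tfrac12d_n\psi'(X_n-y)}
=O\Bigl(\avg{\E_n|\Delta_n|^3\sup_{|x|\le J}|\psi''(X_n-y+x)|}\Bigr).
\end{equation}
For $\psi=\chi$, the supremum is at most $C\chi(X_n-y)$.
Any bounded range of $X_n$ contributes $O(e^{-My})=o(u(y))$.
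Since $u'(y)=-\avg{d_n\chi'(X_n-y)}$, we obtain
\begin{equation}
\label{eq:ode}
u'(y)=-\avg{\frac{2\kappa}{D_n}\,d_n\chi(X_n-y)}+o(u(y)).
\end{equation}
In particular, $-\gamma_2\le u'/u\le-\gamma_1$ for large $y$.

\emph{Compactness.}
Define $\rho_y(\cdot)=\rho(y+\cdot)/(e^yu(y))$.
For large $x$ we have $\rho([x,x+1])\le Ce^xu(x)$.
The bounds on $u'/u$, and the lower bound on $u(y)$ when $y+k$ is bounded, therefore give, for large $y$,
\begin{equation}
\label{eq:majorant}
\rho_y([k,k+1])\le
\begin{cases}
Ce^{-(\gamma_1-1)k},&k\ge0,\\
Ce^{(\gamma_2-1)|k|},&k<0 .
\end{cases}
\end{equation}
Thus the family $\rho_y$ is vaguely precompact, and $\mathcal N(y)=O(e^yu(y))$.
Because $d_n\le Ce^{-X_n}$, we also have $\int e^{-x}\chi(x)\rho_y(dx)\ge c$.
By \eqref{eq:majorant}, this integral passes to vague limits, so every limit point $\rho_\infty$ is nonzero.

\emph{Identification.}
Take $\psi\in C_c^\infty$ in \eqref{eq:flux}, divide by $u(y)$, and use \eqref{eq:averaging}. This gives
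\[
\int e^{-x}\bigl(-\kappa\psi(x)+\tfrac12\bar D\psi'(x)\bigr)\rho_\infty(dx)=0 .
\]
The solutions of this distributional equation are the multiples of $e^{-\beta x}dx$.
By \eqref{eq:majorant}, the masses of right half-lines converge along the same subsequence.
The ratio in the statement therefore has the same limit along all such subsequences.

\emph{Pure exponential tail.}
Under the final hypothesis, split the error terms at $X_n=y/2$.
The error in \eqref{eq:ode} is then $O(e^{-cy}u(y))+O(e^{-My/2})$, which is $O(e^{-cy}u(y))$ after decreasing $c$.
Hence $e^{(1+\beta)y}u(y)$ converges to a positive limit.
The definition of $u$ forces $\bar D\int e^{-x}\chi\,d\rho_\infty=1$, which determines $\rho_\infty$.
Therefore $\rho((y,\infty))\sim e^yu(y)\rho_\infty((0,\infty))$, as required.
\end{proof}

\section{Power laws and escape under SGD}
\label{app:sgd}

Take $X_n=-b_{n,q}$ and $z=e^{-X_n}$, and write $g=g_q$.
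Away from the cap, $\Delta_n=\eta\clip(g)$.
Condition \eqref{eq:up} follows from \eqref{eq:reach}.
Since $\log\tau_q=X_n+O(1)$, tail bounds for $\rho$ transfer to $p_q$.
Moments of $g$ below are taken at fixed $\theta$, and all estimates are uniform in $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
We have $r^2V_q^2/z\le(m_\ast+|\varepsilon|)^2\,V_q^2/z$.
The first factor is integrable. The second is independent of it and bounded in $L^2$, by \eqref{eq:gradient}.
Hence the family $g^2/z$ is uniformly integrable.
It follows that $\E[g^2\one_{|g|>x}]=o(z)$ for every fixed $x>0$.
Using also $(\E g)^2=O(z^2)$, we obtain
\begin{equation}
\label{eq:moments}
a_n=\eta\,\E[rV_q]+o(z),
\qquad
d_n=\frac{\eta^2}{B}\E[r^2V_q^2]+o(z),
\qquad
\E_n|\Delta_n|^3=o(z).
\end{equation}
By Proposition~\ref{prop:gradient}, $cz\le d_n\le Cz$ and $|a_n|\le Cz$ for small $z$.
For fixed $\beta>-1$, Taylor's formula gives
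\begin{equation}
\label{eq:exponential}
\E_ne^{(1+\beta)\Delta_n}=1+\frac{1+\beta}{2}\,d_n\bigl(\beta-\beta_q(\theta_n)+o(1)\bigr).
\end{equation}
If $\beta_q^+<0$, choose $\max(\beta_q^+,-1)<\beta<0$. Lemma~\ref{lem:bounds}(a) with $\gamma=1+\beta$ and $\nu=1$ proves (iii).
If $\beta_q^+\ge0$, the same lemma with $\beta>\beta_q^+$ proves (i).
Lemma~\ref{lem:bounds}(b) with $0<\beta<\beta_q^-$ and Markov's inequality prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Write $g=g'-g''$, where
\[
g'=\frac1B\sum_i(\hat y-y^\ast)^{(i)}V_q^{(i)},
\qquad
g''=\frac1B\sum_i\varepsilon^{(i)}V_q^{(i)},
\]
and put $Q=\E\min(|g''|^2,1)$.
Given the inputs, the summands of $g''$ are independent and symmetric.
Since $\max(|x+x'|,|x-x'|)\ge\max(|x|,|x'|)$, symmetry and \eqref{eq:reach} give
\[
\E\clip(g)^2\ge\frac Q2,
\qquad
Q\ge\frac12\E\min\Bigl(\frac{\varepsilon^2V_q^2}{B^2},1\Bigr)\ge c\,\E\min(cz\varepsilon^2,1).
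\]
By monotone convergence and $\E\varepsilon^2=\infty$, we have $Q/z\to\infty$ as $z\to0$.

Next, $\E\clip(-g'')=0$, $|\E g'|\le Cz$, and
\[
|\clip(g)-\clip(-g'')-g'|\le|g'|\,\one_{|g'|+|g''|>1}.
\]
If $|g'|\le z^{1/4}\le1/2$, the indicator requires $|g''|>1/2$, which has probability at most $4Q$.
The event $|g'|>z^{1/4}$ contributes at most $z^{-3/4}\E|g'|^4\le Cz^{5/4}$.
Therefore
\[
|\E\clip(g)|\le Cz+4z^{1/4}Q=o(Q),
\]
so $a_n=o(d_n)$.
As the increments are bounded, $\E_ne^{\Delta_n/2}\ge1+cd_n$ for small $z$.
Also $d_n\le\eta^2\E|g|\le C\sqrt z$.
Lemma~\ref{lem:bounds}(a) with $\gamma=\nu=1/2$ shows that the neuron escapes.
Finally, $\operatorname{Var}(\hat y\mid\theta)\le C\sum_pz_p$ by \eqref{eq:state}, and the time average of each $\E z_p$ tends to zero.
\end{proof}

\section{The exact exponent at finite width}
\label{app:exact}

This appendix proves Theorem~\ref{thm:exact}.
We compute the coefficients, show that two gates are rarely slow together, and then average over the other gates.

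\subsection{Coefficients}

Put $s=\sigma(b_q)$. In the present setting,
\begin{equation}
\label{eq:explicit}
\begin{aligned}
h_q-\E h_q&=\sum_{j\ge0}s(1-s)^j(\phi_{-j,q}-\E\phi_{0,q}),\\
V_q&=w_q\sum_{j\ge0}s(1-s)^j\bigl(1-(j+1)s\bigr)(\phi_{-j,q}-\E\phi_{0,q}).
\end{aligned}
\end{equation}
The series defining $K_q$ converges absolutely, by \eqref{eq:cov}.
Moreover,
\[
\int_0^\infty e^{-2x}(1-x)\,dx=\int_0^\infty e^{-2x}(1-x)^2\,dx=\frac14 .
\]
Independence, Riemann sums and dominated convergence therefore give
\begin{equation}
\label{eq:constants}
\E[rV_q]=-z_q\Bigl(w_qK_q-\frac{w_q^2C_q}{4}+o(1)\Bigr),
\qquad
\E V_q^2\sim\frac{w_q^2C_q}{4}z_q,
\qquad
\E[V_pV_q]=0\quad(p\ne q).
\end{equation}

We claim that, as $z_p,z_q\to0$, with $p=q$ allowed,
\begin{equation}
\label{eq:decouple}
\E[r^2V_pV_q]=\E r^2\;\E[V_pV_q]+o(\sqrt{z_pz_q}),
\end{equation}
uniformly in the other biases.
Put $m=\hat y-y^\ast$.
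When $U_s=U_h=0$, \eqref{eq:recursion} gives $\osc_j(h_p)\le Cz_p(1-cz_p)^j\le C/(1+j)$ for every neuron.
Assumption~\ref{ass:task} gives the same final bound for $y^\ast$. By \eqref{eq:truncation},
\begin{equation}
\label{eq:near}
\|m-m^{[k]}\|_2\le Ck^{-1/2}.
\end{equation}
Replacing $m$ by $m^{[k]}$ changes $\operatorname{Cov}(m^2,V_pV_q)$ by at most $Ck^{-1/2}\sqrt{z_pz_q}$.
Deleting the terms $j<k$ in \eqref{eq:explicit} changes $V_q$ by $O(kz_q)$, and likewise for $V_p$.
After both replacements the covariance vanishes, by independence.
Letting $z_p,z_q\to0$ and then $k\to\infty$ proves \eqref{eq:decouple}.

Since $\E r^2\to L_q$ uniformly as $z_q\to0$, we have $\beta_q(\theta)=\Gamma_q/L_q-1+o(1)$, which proves (i).
By \eqref{eq:moments}, the expansions \eqref{eq:coefficients} hold for $X_n=-b_{n,q}$, with
\begin{equation}
\label{eq:kappaD}
\kappa=\eta\Bigl(w_qK_q-\frac{w_q^2C_q}{4}\Bigr),
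\qquad
D_n=\frac{\eta^2w_q^2C_q}{4B}\,L_q(b_{n,-q}),
\qquad
\frac{2\kappa}{D_n}=\frac{\Gamma_q}{L_q}.
\end{equation}

\subsection{The stationary law}

The bias vector is a Markov chain. Its kernel $P$ is Feller, because the gradient is continuous in $b$.
If all $\beta_p^->0$, its time averages are tight by Theorem~\ref{thm:sgd}(ii), and each of their limit points is invariant.

The variables $V_1,\dots,V_H$ are independent and centered.
By \eqref{eq:gradient}, on any compact set of biases they all exceed some $c>0$ with probability at least $c$.
If this happens for every example in a batch, and every $\varepsilon^{(i)}$ exceeds $m_\ast+1$, then each bias increases by a fixed amount or reaches the cap.
The state $(b_{\max},\dots,b_{\max})$ is thus accessible from every state.
A chain with such a state has at most one invariant probability \citep{meyn}. We denote it by $\pi$.

A reduced network has the same form, with a constant absorbed into the target.
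By (i), its lower exponents are at least the corresponding $\beta_p^-$.
Its kernel $P_q$ therefore has a unique invariant probability $\pi_q$. This proves (ii).

\subsection{Simultaneously slow gates}

Write $X_p=-b_p$, and let $\Delta_p$ be its increment.
We use a standard comparison: if $W,F,F'\ge0$ and $PW-W\le-F+F'$, then $\pi(F)\le\pi(F')$.
It follows by applying invariance to $\min(W,N)$ and letting $N\to\infty$.

\paragraph{A joint moment.}
Fix $p\ne q$, $0<\alpha_p<\beta_p^-$ and $0<\alpha_q<\beta_q^-$. We show that
\begin{equation}
\label{eq:joint}
\pi\bigl(e^{\alpha_pX_p+\alpha_qX_q}\bigr)<\infty .
\end{equation}
By uniform integrability, $\|e^{\gamma\Delta_p}-1-\gamma\eta g_p\|_2=o(\sqrt{z_p})$ for fixed $\gamma$.
By \eqref{eq:constants} and \eqref{eq:decouple}, $\E[g_pg_q]=o(\sqrt{z_pz_q})$.
Hence
\[
\E\bigl[(e^{\gamma\Delta_p}-1)(e^{\gamma'\Delta_q}-1)\bigr]=o(\sqrt{z_pz_q}).
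\]
Combining this with \eqref{eq:exponential}, for $0<\gamma<1+\beta_p^-$ and $0<\gamma'<1+\beta_q^-$ there is $R$ such that
\begin{equation}
\label{eq:pair}
\E e^{\gamma\Delta_p+\gamma'\Delta_q}\le1-c(z_p+z_q)\qquad\text{when }X_p,X_q\ge R .
\end{equation}

Let $W=\exp(\alpha_pX_p+\alpha_qX_q+\min(X_p,X_q))$.
This is the minimum of two exponentials, so its next value is bounded by that of the exponential which currently attains the minimum.
Apply \eqref{eq:pair} to that exponential when $X_p,X_q\ge R$, and use the boundedness of the increments otherwise. This gives
\[
PW-W\le-c\,e^{\alpha_pX_p+\alpha_qX_q}+C\bigl(e^{\alpha_pX_p}+e^{\alpha_qX_q}\bigr).
\]
The last two terms are integrable by Lemma~\ref{lem:bounds}(b), so \eqref{eq:joint} follows.

\paragraph{Conditional tightness.}
Take $\chi$, $M$ and $\mathcal N$ from Lemma~\ref{lem:exact} with the coefficients \eqref{eq:kappaD}.
Write $\chi_y=\chi(X_q-y)$, so that $\mathcal N(y)=\pi(\chi_y)$, and note that $M>\beta_q^+$.
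By the hypothesis of (iii), we can choose $\alpha_p,\alpha_q$ as above, $\alpha\in(0,\alpha_p)$ and $\beta'$ such that
\[
\beta_q^+<\beta'<\min(M,\ \alpha_p+\alpha_q-\alpha).
\]
Consider $W=\chi_y\exp(\alpha X_p+\min(X_p,X_q))$.
Each of its two branches is a product of a function of $X_p$ and a function of $X_q$.
The relative increment of the first factor has mean $O(z_p)$ and $L^2$ norm $O(\sqrt{z_p})$.
The same holds for the second factor with $z_q$, uniformly in $y$.
Thus, everywhere,
\[
PW-W\le C(z_p+z_q)W\le C\chi_ye^{\alpha X_p}.
\]
On the region $R\le X_p\le X_q-R$, \eqref{eq:exponential} improves this, for large $R$, to
\[
PW-W\le\bigl(-cz_p+C\sqrt{z_pz_q}\bigr)W\le-c\,\chi_ye^{\alpha X_p}.
\]
The comparison therefore gives
\[
\pi\bigl(\chi_ye^{\alpha X_p}\bigr)\le C\,\mathcal N(y)+C\,\pi\bigl(\chi_ye^{\alpha X_p}\one_{X_p>X_q-R}\bigr).
\]
Since $\chi_y\le2e^{\beta'(X_q-y)}$, the last integrand is at most $Ce^{-\beta'y}e^{\alpha_pX_p+\alpha_qX_q}$.
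By \eqref{eq:joint}, its integral is $O(e^{-\beta'y})$.
Lemma~\ref{lem:bounds}(a) gives $\mathcal N(y)\ge ce^{-\beta y}$ for every $\beta>\beta_q^+$, so this integral is $o(\mathcal N(y))$.
We conclude that, for large $y$,
\begin{equation}
\label{eq:tight}
\pi\bigl(\chi_ye^{\alpha X_p}\bigr)\le C\,\mathcal N(y).
\end{equation}

\subsection{Averaging over the other gates}

For a nonnegative $\psi\in C_c^\infty$, define a measure on the other biases by
\[
\Lambda_y(F)=\pi\bigl(\psi(X_q-y)F(b_{-q})\bigr)/\mathcal N(y).
\]
Since $\psi\le C\chi$, \eqref{eq:tight} shows that these measures are bounded and tight as $y\to\infty$.

As $X_q\to\infty$, we have $\E|\Delta_q|\to0$.
By \eqref{eq:state}, the gradients of the other biases also converge in $L^1$ to those of the reduced network.
Both limits are uniform in $b_{-q}$.
For bounded Lipschitz $F$, invariance of $\pi$ applied to $\psi(X_q-y)F(b_{-q})$ therefore gives $\Lambda_y(P_qF-F)\to0$.
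Here we use that the errors are supported where $|X_q-y|\le C$, a set of probability $O(\mathcal N(y))$.

Every limit point of $\Lambda_y$ is thus invariant for $P_q$, and hence a multiple of $\pi_q$.
Because $L_q$ is bounded and continuous, $\Lambda_y(L_q-\bar L_q)\to0$.
By linearity, this proves \eqref{eq:averaging}, with $\bar D$ obtained from \eqref{eq:kappaD} by replacing $L_q$ with $\bar L_q$.
Lemma~\ref{lem:exact} shows that $e^{X_q}$ has a regularly varying tail with index $-(\Gamma_q/\bar L_q-1)$.
Since $\tau_q/e^{X_q}\to1$ as $X_q\to\infty$, part (iii) follows. \qed

\section{Sign descent and the log-regular tail}
\label{app:sign}

A small mean does not control the sign of a skewed variable.
We therefore first show that the gradient of a slow gate is nearly symmetric.

\begin{lemma}[The sign of a slow gradient]
\label{lem:sign}
Under the conditions of Theorem~\ref{thm:sign}, $|\E\sign(g_q)|\le Cz_q^{1/12}$ uniformly over admissible $\theta$.
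\end{lemma}

\begin{proof}
We drop the index $q$ and may assume that $z$ is small.

\emph{Linearization.}
The pairs $(s_t,\phi_t)$ are i.i.d.
Put $\mu=\E s_t$ and $\bar h=\E[s_t\phi_t]/\mu=\E h_t$.
The variables $\xi_t=s_t(\phi_t-\bar h)$ are independent, centered and bounded by $Cz$.
The processes $u=h-\bar h$ and $\tilde u=Gu$ have $L^2$ norm $O(\sqrt z)$ and satisfy
\begin{align*}
u_t&=(1-\mu)u_{t-1}+\xi_t-(s_t-\mu)u_{t-1},\\
\tilde u_t&=(1-\mu)\tilde u_{t-1}+\mu u_{t-1}+(s_t-\mu)(u_{t-1}-\tilde u_{t-1})+s_t(u_t-u_{t-1}).
\end{align*}
The terms containing $s_t-\mu$ are martingale differences of $L^2$ norm $O(z^{3/2})$, and the last term is $O(z^2)$.
After summation with weights $(1-\mu)^j$, each contributes $O(z)$ in $L^2$. Hence
\[
v^\circ=u_0-\tilde u_0=\sum_{j\ge0}\bigl[(1-\mu)^j-j\mu(1-\mu)^{j-1}\bigr]\xi_{-j}+O_{L^2}(z).
\]
The coefficients are bounded.
Let $k=\lceil z^{-1/2}\rceil$, and let $Y$ be the part of the sum with $j\ge k$.
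Then $\|v^\circ-Y\|_2\le Cz^{3/4}$.
Since $V=wv^\circ$, Proposition~\ref{prop:gradient} gives $\operatorname{Var}Y\ge cz$.

\emph{Normal approximation.}
The bound \eqref{eq:near} used only $U_s=U_h=0$. It shows that
\[
\tilde g=\frac wB\sum_i\bigl(m^{[k]}-\varepsilon\bigr)^{(i)}Y^{(i)}
\qquad\text{satisfies}\qquad
\E|g-\tilde g|\le Cz^{3/4}.
\]
Condition on the label noises and on the $k$ most recent inputs of each example, and put $R=\max_i|(m^{[k]}-\varepsilon)^{(i)}|$.
Then $\tilde g$ is a sum of independent centered variables bounded by $CzR$, with total variance at least $czR^2$.
By the Berry--Esseen theorem, its conditional law is within $C\sqrt z$ of a centered normal law in Kolmogorov distance.
In particular, $|\E\sign(\tilde g)|\le C\sqrt z$.

The bounded density of $\varepsilon$ gives $\Pp(R<z^{1/12})\le Cz^{1/12}$.
Off that event, the conditional standard deviation is at least $cz^{7/12}$.
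Consequently, $\Pp(|\tilde g|\le z^{2/3})\le Cz^{1/12}$.
Markov's inequality gives $\Pp(|g-\tilde g|>z^{2/3})\le Cz^{1/12}$.
Outside these two events, $g$ and $\tilde g$ have the same sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Put $Y_n=1+b_{\max}-b_{n,q}\ge1$, so that $\log\tau_q=Y_n+O(1)$.
The increments of $Y_n$ are bounded.
They are at least $\eta/2$ when $g_q>0$, so \eqref{eq:reach} gives \eqref{eq:up}.
By Lemma~\ref{lem:sign},
\[
\E_n(Y_{n+1}-Y_n)=-\frac{\eta\lambda}{Y_n}+O(Y_n^{-2}),
\qquad
\E_n(Y_{n+1}-Y_n)^2=\eta^2+O(Y_n^{-1}).
\]
Now take $X_n=2\log Y_n$, which also has bounded increments and satisfies \eqref{eq:up}.
Taylor's formula gives \eqref{eq:coefficients} with
\[
\kappa=2\eta\lambda+\eta^2,
\qquad
D_n\equiv\bar D=4\eta^2,
\qquad
\frac{2\kappa}{\bar D}-1=\frac\vartheta2,
\]
and with each $o(1)$ of order $e^{-X_n/2}$.

If $\vartheta>0$, Lemma~\ref{lem:exact} gives $\rho((2\log y,\infty))\sim Ay^{-\vartheta}$.
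Shifting $y$ by a bounded amount does not change this asymptotic, which proves (i).
If $\vartheta<0$, Lemma~\ref{lem:bounds}(a) applies with $\gamma=\nu=1$ and proves (ii).

For (iii), we use the method of moments, as in \citep{lamperti}.
When $\lambda=0$, the drift of $Y_n$ is $O(e^{-Y_n/12})$, and its squared increment equals $\eta^2$ away from the cap.
Thus $\E_n(Y_{n+1}^2-Y_n^2)$ is bounded and tends to $\eta^2$ as $Y_n\to\infty$.
By (ii), the expected fraction of time spent in any bounded set tends to zero, so $\E Y_n^2\sim\eta^2n$.
For $k\ge2$,
\[
\E_n\bigl(Y_{n+1}^{2k}-Y_n^{2k}\bigr)=k(2k-1)\eta^2Y_n^{2k-2}+O(Y_n^{2k-3}).
\]
Induction and H\"older's inequality give $\E Y_n^{2k}\sim(2k-1)!!\,(\eta^2n)^k$.
The moments of $Y_n^2/(\eta^2n)$ therefore converge to those of $Z^2$, whose law is determined by its moments.
This proves (iii).
\end{proof}

\end{document}
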